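# The Price of Not Knowing the Sample Sizes in Configuration Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive sampling selects a machine learning configuration by retraining the candidates on growing samples until their confidence intervals separate. An oracle that knew the learning curves would train each candidate once, at the right sample size. We ask how much more an online scheduler must pay, assuming only that the intervals shrink. For exact selection, the optimal deterministic factor is 27/4 with two configurations and tends to exactly 8 as their number grows. Randomization brings it below 4.88. With a positive accuracy tolerance and many configurations, the optimal deterministic factor is $ek+\Theta(1)$ against oracles whose selected configuration has one of the $k$ highest upper bounds.

## 1 Introduction

Training every candidate configuration on a large dataset is often too slow. The ABC framework of Huang, Wang, Ding and Chaudhuri (2019) trains on samples instead. Each such *probe* yields a confidence interval (CI) for the accuracy that full training would reach. A *scheduler* chooses the probes until the intervals identify a winner.

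Huang et al. prove 4-approximation guarantees for two schedulers, at zero tolerance, when the benchmark includes training the winner on the full data. That term can dwarf the selection time, and a user who is only comparing configurations never pays it. We ask about selection itself: *what does it cost not to know the right sample sizes?* We make no convexity assumption, since learning curves can have plateaus, as in their Figure 1.

The scheduler faces two difficulties. *(a) Direction:* it does not know whether to raise the leader's lower bound or lower the other upper bounds. For unit-cost refinements this loses a factor 2 (Gupta, Sabharwal and Sen 2011). *(b) Size:* a probe that is too small must be repeated from scratch. This is online bidding, which loses a factor 4, or $e$ with randomization (Chrobak et al. 2008).

Multiplying the factors gives an upper bound. The question is whether both losses can be forced at the same time. Our contributions are as follows.

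- We show that with $n$ configurations, every deterministic scheduler loses a factor $8-O(1/\sqrt{\log n})$, and a simple scheduler loses at most 8. The constant 8 remains optimal for learners that satisfy the fitness and exploitativeness assumptions of ABC and use its CI formulas.
- With a positive tolerance, the winner may have only the $k$-th highest upper bound, and the product bound becomes $4k$. We show that the true factor is $ek+\Theta(1)$.
- For exact selection, we give a randomized scheduler with factor $e+\sqrt{e(e-1)}<4.88$, below the product $2e\approx5.44$.

## 2 Problem Formulation

**Notation.** There are $n\ge2$ configurations and a tolerance $\epsilon\in[0,1)$. The *size* of a probe is its running time, a real number $t\ge1$. Probing configuration $i$ at size $t$ costs $t$, regardless of earlier probes, and returns $[l_i(t),u_i(t)]$. As for the oracle of Huang et al., these curves are fixed once the samples are drawn. The scheduler does not know them.

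**Assumption 1 (Shrinking Intervals).** Each $l_i$ is nondecreasing, each $u_i$ is nonincreasing, and $l_i(t)<u_i(t)$.

A finite dataset corresponds to curves that are eventually constant. For real $\mu>0$, define
$$\Gamma_\mu=\frac{(\mu+1)^{\mu+1}}{\mu^\mu}.$$
Thus $\Gamma_1=4$, $\Gamma_2=27/4$, and $e\mu<\Gamma_\mu<e(\mu+1)$.

**Problem Definition.** A *certificate* consists of a winner $w$ and sizes $t_1^*,\dots,t_n^*\ge1$ such that
$$u_i(t_i^*)\le l_w(t_w^*)+\epsilon\qquad\text{for all } i\ne w.$$
Its *cost* is $\sum_i t_i^*$. Its *rank* is the number of configurations $i$, including $w$, with $u_i(t_i^*)\ge u_w(t_w^*)$.

Let $\mathrm{OPT}_k$ be the infimum cost of a certificate of rank at most $k$, for $1\le k\le n$. Then $\mathrm{OPT}_n$ is the oracle's selection time in Problem 2 of Huang et al. When $\epsilon=0$, every certificate has rank 1, so all these benchmarks coincide.

A run begins by probing every configuration at size 1. We write $t_i$ for the largest probe of $i$ so far and call it the size of $i$. The run stops when the current sizes form a certificate of any rank. Let $\mathcal T$ be the total time of all probes.

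**Problem 1 (Online Scheduling).** Determine $R_\epsilon(n,k)$, the infimum of all $R$ for which some deterministic scheduler guarantees $\mathcal T\le R\cdot\mathrm{OPT}_k$ on every instance with $\mathrm{OPT}_k<\infty$.

## 3 Credit-based Scheduler

Neither scheduler analyzed by Huang et al. has a bounded ratio for Problem 1. Take $n=2$, $\epsilon=0$, a large $f$, and $\tau=0.01/f$.

- Let $u_1=0.9$. Let $l_1(t)=0.5+\tau t$ up to size $f$, and $0.8$ afterwards.
- Let $l_2=0.3$. Let $u_2(t)=0.6-\tau t/2$ up to size 2, and $0.4$ afterwards.

Then $\mathrm{OPT}_1\le3$. UCB always probes the highest upper bound, so it spends more than $f$. GradientCI, started with probes of sizes 1 and 2, does the same because configuration 1 has the better slope.

**Overview.** We instead spread the effort over several configurations, one of which must need it. In the analysis of each scheduler, we fix a certificate $(w,t^*)$ with cost $Z$ and call $i$ *short* while $t_i<t_i^*$.

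**Lemma 1 (Witness).** Suppose the certificate has rank at most $k$, where $k\ge2$. At any time before the run stops, there are a short configuration $c$ and a set $J$ with $|J|\le k-1$ such that
$$u_i(t_i^*)<u_c(t_c)\qquad\text{for all } i\notin J\cup\{c\}.$$
In particular, one of the $k$ configurations with the highest current upper bounds is short.

*Proof.* If $w$ is short, take $c=w$ and $J=\{i\ne w:u_i(t_i^*)\ge u_w(t_w^*)\}$.

Otherwise, since the run has not stopped, some $c\ne w$ has
$$u_c(t_c)>l_w(t_w)+\epsilon\ge l_w(t_w^*)+\epsilon.$$
This $c$ is short, and we take $J=\{w\}$.

If $c$ is not among the top $k$, then some $i\notin J\cup\{c\}$ is. It satisfies $u_i(t_i)\ge u_c(t_c)>u_i(t_i^*)$, so it is short. ∎

**Algorithm 1 (Balance).** Fix weights $q_1\ge\dots\ge q_n\ge0$ with sum 1. Each configuration has an account, initially empty. Repeat until the run stops:

1. Sort the configurations by decreasing upper bound.
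2. Credit the configuration in position $j$ at rate $q_j$, for all $j$, until some account $i$ holds $2t_i$.
3. Spend that account on a probe of $i$ at size $2t_i$.

**Theorem 1 (Balance).** If $k\ge2$ and $q_k>0$, then $\mathcal T\le4\,\mathrm{OPT}_k/q_k$. Taking $q_1=q_2=1/2$ gives $R_\epsilon(n,1)\le R_\epsilon(n,2)\le8$.

*Proof.* While $i$ is short, its credit goes to probes of sizes $2,4,8,\dots$, each below $2t_i^*$. These total at most $4t_i^*-2$. By Lemma 1, at least a $q_k$ fraction of all credit goes to short configurations. Hence $\mathcal T\le n+(4Z-2n)/q_k\le4Z/q_k$. ∎

## 4 Lower Bound

A doubling sequence reaches its worst ratio only at isolated moments. With two configurations, the scheduler can keep those moments apart and achieve $27/4$. To prevent this, we use a crowd of configurations that wastes a factor close to 4 *at all times*.

**Theorem 2 (Lower Bound).** Fix $k$, and suppose that $k\le2$ or $\epsilon>0$. With $m=\max(k-1,1)$,
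$$R_\epsilon(n,k)\ge\Gamma_m+4-O_k\!\left(1/\sqrt{\log n}\right).$$
Consequently, $R_\epsilon(n,1)$ and $R_\epsilon(n,2)$ tend to 8.

**Hard Instances.** There are $m$ *contenders* and a *crowd* of $n-m$ configurations. Each configuration has a threshold $g_i\in[1,\infty]$. A probe of size at most $g_i$ *fails*, and a larger one *passes*. With $d=(1-\epsilon)/4$, the intervals are:

| Case | Configuration | Failed probe | Passed probe |
|---|---|---|---|
| $k\le2$ | contender | $[d,\,4d+\epsilon]$ | $[3d,\,4d+\epsilon]$ |
| $k\le2$ | crowd member | $[0,\,2d+\epsilon]$ | $[0,\,d+\epsilon]$ |
| $k\ge3$ | contender | $[0,\,d+\epsilon]$ | $[d,\,d+\epsilon]$ |
| $k\ge3$ | ordinary crowd member | $[0,\,d+\epsilon/2]$ | $[0,\,d]$ |
| $k\ge3$ | special crowd member | $[0,\,d+\epsilon/2]$ | $[d,\,d+\epsilon/2]$ |

One passing contender gives a certificate of rank at most $k$, with all other sizes equal to 1. The whole crowd passing also gives one, provided that exactly one member is special when $k\ge3$.

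The adversary plays the following game. Every probe of a contender fails. When it first lets a crowd member pass, it declares that member ordinary and sets its threshold to its largest failed size. The game ends when the whole crowd has passed. The scheduler has no certificate before then.

Let $x$ be the smallest size of a contender. Let $p$ be the sum, over the crowd, of the largest failed sizes. Before any probe of the game, the history is consistent with two instances.

- In the first, the smallest contender has threshold $x$. Then $\mathrm{OPT}_k\le x+n$.
- In the second, every crowd member that has not passed has its current size as its threshold. For $k\ge3$, one of them is special. Then $\mathrm{OPT}_k\le p+n$.

A deterministic scheduler makes the same next probe in both instances. If its ratio is at most $R$, every probe of the game therefore satisfies
$$\mathcal T\le R\,\big(\min(x,p)+n\big),\tag{1}$$
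where $\mathcal T$ is the time spent including this probe, and $x,p$ are taken before it.

**Lemma 2 (Crowd).** Let $0<\gamma<1$. Against any deterministic scheduler, the adversary can play so that:

(a) at all times, the time spent on the crowd is at least $4^{1-\gamma}(p-3n)$;

(b) the total time reaches $(n-m)n^{\gamma/2}-2n$ during the game.

*Proof.* Let $K=\sqrt n$. For the crowd members, draw independent $X_i\in(1,K]$ with $\Pr(X_i>t)=t^{\gamma-1}$ for $1\le t<K$. Until $i$ has passed, let its probe of size $t$ fail exactly when $t<X_i$. The threshold eventually assigned to $i$ is its largest failed size, which may be much smaller than $X_i$.

Let $\Delta_j$ be the increase of $p$ at the $j$-th probe after initialization. It is zero unless the probe is on a member that has not passed and its size $t$ exceeds that member's current size $y$. In that case, with $z=y/t$,
$$\mathbb E[\Delta_j\mid\text{history}]\le(t-y)z^{1-\gamma}\le t\,\big(z(1-z)\big)^{1-\gamma}\le4^{\gamma-1}t.\tag{2}$$

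Each member contributes at most $K$ to $p$, so $\sum_j\Delta_j^2\le nK^2=n^2$. The martingale with increments $\Delta_j-\mathbb E[\Delta_j\mid\text{history}]$ thus has variance at most $n^2$. By the Kolmogorov–Doob inequality, it stays below $2n$ forever with probability at least $3/4$. Since $p\le n$ initially, summing (2) gives (a) on this event.

Next, $\mathbb EX_i\ge K\Pr(X_i=K)=n^{\gamma/2}$, and $\sum_iX_i$ has variance at most $n^2$. By Chebyshev's inequality, with probability at least $3/4$,
$$\sum_iX_i\ge(n-m)n^{\gamma/2}-2n.$$
If the game ends, the scheduler has spent at least $\sum_iX_i$. If it does not end, the time spent is unbounded. Either way (b) holds on this event.

Some outcome lies in both events, and the adversary uses it. ∎

The next lemma is a finite-horizon form of the known lower bound for contract scheduling (see Section 7).

**Lemma 3 (Contenders).** Let $0<\mu<m$, $\rho=\Gamma_\mu$ and $a\ge1$. Consider probes on $m$ configurations of initial size 1. Let $\sigma$ be the total time of these probes and $x$ the smallest size. Suppose every probe satisfies $\sigma_{\rm after}\le\rho x_{\rm before}+a$. Then at all times
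$$x\le a(2\rho+1)^{2m/(m-\mu)}.$$

*Proof.* While $\sigma<2a$, all sizes are at most $2a$. When $\sigma\ge 2a$ holds for the first time, all sizes are therefore at most $(2\rho+1)a$. From then on, let $s=\sigma-a$, so that $a\le s\le\rho x$.

Maximizing $(q-1)/q^{\mu+1}$ shows that $\rho(1-1/q)\le q^\mu$ for $q\ge1$. Suppose a probe of $i$ changes $s$ to $s'=qs$. Since $s'\le\rho t_i$, its size is
$$s'(1-1/q)\le\rho t_i(1-1/q)\le q^\mu t_i.$$
Hence $\prod_it_i/s^\mu$ never increases, and
$$x^m\le\prod_it_i\le\big((2\rho+1)a\big)^m(\rho x/a)^\mu.$$
This gives $(x/a)^{m-\mu}\le(2\rho+1)^{2m}$. ∎

*Proof of Theorem 2.* Suppose a scheduler has ratio at most $R=\Gamma_{m-\gamma}+4^{1-\gamma}$, where $0<\gamma\le1/2$. Play the adversary of Lemma 2. Subtracting (a) from (1), the time spent on contenders satisfies
$$\sigma_{\rm after}\le R\big(\min(x,p)+n\big)-4^{1-\gamma}(p-3n)\le\Gamma_{m-\gamma}\,x+(R+12)n.$$
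Lemma 3 now bounds $x$. By (1), $\mathcal T\le n\,e^{B/\gamma}$ throughout the game, for a constant $B>0$ depending only on $m$. Comparing with (b),
$$(1-m/n)\,n^{\gamma/2}-2\le e^{B/\gamma}.$$
This is false for $\gamma=2\sqrt{B/\ln n}$ and large $n$. Since $R=\Gamma_m+4-O_m(\gamma)$, the theorem follows. ∎

Two further cases reduce to contract scheduling alone. The second explains why a bound independent of $n$ must involve the rank.

**Corollary 1.** $R_\epsilon(2,1)=27/4$ for every $\epsilon$, and $R_\epsilon(n,n)=\Gamma_n$ for $\epsilon>0$.

*Proof.* For the upper bounds, let $r=1+1/n$ and probe the configurations cyclically at sizes $r,r^2,\dots$. If $\max_it_i^*=1$, no such probe is needed. Otherwise let $j$ be the largest integer with $r^j<\max_it_i^*$. After probe $j+n$ nothing is short, so
$$\mathcal T\le n+(n+1)(r^{j+n}-1)<\Gamma_nr^j\le\Gamma_nZ.$$

For the lower bounds, use the first two rows of the table for the first claim, and $n$ copies of the third row for the second. Let every probe fail. As in (1), a ratio $R$ forces $\mathcal T\le R(\min_it_i+n)$ forever. If $R=\Gamma_\mu$ with $\mu<n$, Lemma 3 bounds the right side, while $\mathcal T\to\infty$. ∎

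## 5 Staggered Scheduler

Balance with $k$ equal weights has ratio $4k$, whereas Theorem 2 gives about $ek$. The staggered sizes in Corollary 1 achieve the smaller constant on a fixed set of $k$ configurations. Here the relevant set changes after every probe, and it may pass through arbitrarily many configurations.

**Overview.** We attach the staggered sizes to $k$ *lanes*, which configurations take over from one another. Let $k\ge2$, $r=1+1/k$ and $b=r^k<e$. Lane $j\in\{1,\dots,k\}$ has the *rungs* $r^j,r^{j+k},r^{j+2k},\dots$, each usable once. Initially, $k$ arbitrary configurations own one lane each.

The scheduler also keeps a level $v$, a set of *live* configurations, and a recorded size $y_i$ for each configuration. Initially $v=\infty$, nothing is live, and $y_i=1$. Let $P$ be the sum of the $y_i$ after deleting the $k-1$ largest.

**Algorithm 2 (Lanes).** Repeat the applicable step until the run stops.

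*Admission, if no live configuration has size at most $P$.* Take the non-live configuration $i$ with the highest upper bound. Make it live, and set $v\leftarrow u_i(t_i)$ and $y_i\leftarrow t_i$.

*Probe, otherwise.* Let $i$ be the live configuration of smallest size, and let $h$ be the smallest size of an owner.

1. If $i$ owns a lane, probe it at that lane's next rung.
2. If $i$ owns no lane and $2t_i\le h$, probe it at size $2t_i$.
3. If $i$ owns no lane and $2t_i>h$, it takes the lane of an owner of size $h$. Probe it at that lane's next rung.

If the new upper bound is at least $v$, set $y_i\leftarrow t_i$. Otherwise $i$ ceases to be live.

At an admission, every live configuration has $y_i=t_i>P$, so it is among the $k-1$ deleted ones. A non-live configuration therefore exists.

**Theorem 3 (Lanes).** For all $n\ge k\ge2$, Algorithm 2 has $\mathcal T\le(\Gamma_k+26)\,\mathrm{OPT}_k$. Together with Theorem 2, for $\epsilon>0$ and all sufficiently large $n$,
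$$ek+1<R_\epsilon(n,k)<ek+29.$$

*Proof.* The following invariants hold by induction.

- An owner's size is the last used rung of its lane, or 1 if none has been used. The next rung is larger by a factor at most $b$.
- No non-owner is larger than an owner.
- A probe multiplies a size by at most $2b$, so $y_i\le t_i\le2by_i$.
- The level $v$ never increases, and every non-live $i$ has $u_i(t_i)\le v$.
- Every $i$ has $y_i=1$ or $u_i(y_i)\ge v$.

Fix a certificate of rank at most $k$ and cost $Z$. First, we claim that before every step,
$$Z\ge\min\Big(P,\ \min_{i\text{ live}}t_i\Big).\tag{3}$$
Suppose every live size exceeds $Z$. Then no live configuration is short. Take $c$ and $J$ from Lemma 1. Since $c$ is not live, $u_c(t_c)\le v$. Every $i\notin J\cup\{c\}$ thus has $u_i(t_i^*)<v$, which forces $t_i^*\ge y_i$. Also $t_c^*>t_c\ge y_c$. Hence $Z\ge\sum_{i\notin J}y_i\ge P$, proving (3).

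It follows that a configuration is probed only when its size is at most $Z$, and that $P\le Z$ just before every admission.

Next, let $N$ be the total size of the non-owners. This is the sum of all sizes except the $k$ largest. Consider the state just before the most recent admission. Since then, only the admitted configuration and the $k-1$ then deleted from $P$ can have been probed. The remaining sizes are unchanged and sum to at most $2b$ times that value of $P$. Therefore
$$N\le2bZ.\tag{4}$$

Last, we bound the time in three parts.

*Doubling probes.* Case 2 costs $2t_i$ and raises $N$ by $t_i$. Case 3 changes $N$ by $h-t_i\ge0$, and case 1 leaves it unchanged. Initially $N=n-k$, so the doubling probes cost at most $2(N-n+k)$.

*Rungs at most $bZ$.* These are distinct positive powers of $r$. They sum to at most $(k+1)(bZ-1)=\Gamma_kZ-(k+1)$.

*Rungs above $bZ$.* Such a rung can be used only in case 3, with $h>Z$, and it costs at most $bh$. The displaced owner has size $h>Z$, so it is never probed again and remains a non-owner. These rungs therefore cost at most $bN$ in total.

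Adding the $n$ initial probes and using (4),
$$\mathcal T\le\Gamma_kZ+(2+b)N\le\big(\Gamma_k+2e(2+e)\big)Z<(\Gamma_k+26)Z.$$
The bound holds at every point of the run, so the run stops. ∎

**Remark.** Lanes takes $k$ as input. Appendix B shows that no scheduler achieves $O(k)$ for all $k$ simultaneously.

## 6 Randomized Scheduler

Let $\epsilon=0$, and let the curves be independent of the scheduler's random choices. We again balance the leader against the others. The gain over $2e$ arises because probes are indivisible, so part of the leader's allowance is never spent.

**Algorithm 3 (Race).** Each configuration draws an independent uniform $U_i\in(0,1]$ and uses the sizes $1,e^{U_i},e^{U_i+1},\dots$ in order. Let $\sigma_i$ be the time spent on $i$, and let $\sigma_i^+$ be that time after its next probe. Put $\lambda=\sqrt{e/(e-1)}$. In each round, let $i_1,i_2$ have the highest and second highest upper bounds. Probe $i_1$ if
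$$\sigma_{i_1}^+\le\lambda\Big(\sigma_{i_2}^++\sum_{i\ne i_1,i_2}\sigma_i\Big),$$
and probe $i_2$ otherwise.

**Theorem 4 (Race).** For $\epsilon=0$ and every $n$, $\ \mathbb E\mathcal T\le\big(e+\sqrt{e(e-1)}\big)\mathrm{OPT}_n$.

*Proof.* Let $c_i$ be the sum of the sizes of $i$, up to the first that is at least $t_i^*$. The sizes above 1 have intensity $dt/t$, and those counted in $c_i$ are below $et_i^*$. Thus
$$\mathbb Ec_i\le1+\int_1^{et_i^*}dt=et_i^*.$$
Put $G=\sum_{i\ne w}c_i$ and $\theta=l_w(t_w^*)$. Call each $i\ne w$ a loser. By Assumption 1, the upper bound of $w$ always exceeds $\theta$. The run has two phases.

*Phase 1: some loser has upper bound above $\theta$.* Then both $i_1$ and $i_2$ have upper bounds above $\theta$, so any loser among them is short and has $\sigma_i^+\le c_i$. The losers therefore use at most $G$. By the probing rule, a probe of $w$ leaves $\sigma_w\le\lambda G$ if $w=i_1$, and $\sigma_w<G/\lambda$ if $w=i_2$. Hence $\sigma_w\le F$, where $F$ is the largest partial sum of the sizes of $w$ not exceeding $\lambda G$.

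*Phase 2: no loser has upper bound above $\theta$.* Then $w=i_1$, and $w$ is short until the run stops. So $\sigma_w^+\le c_w$, and any probe of a loser leaves the losers' total below $c_w/\lambda$.

Since $c_w,F\ge1$, the two phases give
$$\mathcal T\le\max(G,c_w/\lambda)+\max(c_w,F)\le G+(1+1/\lambda)c_w+F-1.$$

A partial sum ending at size $t>1$ equals $1+(et-e^{U_w})/(e-1)$, which is at least $(et-1)/(e-1)$. So $t$ is counted in $F$ only if $t\le((e-1)\lambda G+1)/e$. Because $G$ is independent of $U_w$,
$$\mathbb E[F-1\mid G]\le(1-1/e)\lambda G=G/\lambda.$$
Therefore $\mathbb E\mathcal T\le(1+1/\lambda)\,\mathbb E[G+c_w]\le e(1+1/\lambda)Z$. ∎

## 7 Related Work

**Configuration Selection.** The probes, stopping condition and oracle come from Huang et al. (2019). DAUB (Sabharwal, Samulowitz and Tesauro 2016) allocates samples by upper bounds, and Successive-halving (Jamieson and Talwalkar 2016) works with a fixed budget. Probing both a leader and a challenger is familiar from LUCB (Kalyanakrishnan et al. 2012). We know of no earlier determination of the optimal ratio to the oracle's selection time for general shrinking intervals.

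**Explorable Uncertainty.** Comparing interval queries with the cheapest certificate goes back to Kahan (1991). Lemma 1 is a witness-set argument in the sense of Bruce et al. (2005). The closest work is by Gupta, Sabharwal and Sen (2011), who prove the tight factor 2 for unit-cost refinements. Their hard example also sets one interval against a crowd. They mention precision-dependent costs as a variant they do not address. Oettershagen (2026) studies top-$k$ certification with a weak and a strong oracle. Algorithm 1 adapts the balancing method of Charikar et al. (2000) and weighted time sharing (Levin 1973), and Theorem 1 is a combination of these known ideas with doubling.

**Bidding and Contract Scheduling.** The constant $\Gamma_m$ and the staggered geometric schedule are known from scheduling contract algorithms for $m$ fixed problems (Zilberstein, Charpillet and Chassaing 2003; Bernstein, Finkelstein and Zilberstein 2003). Random offsets and power-law thresholds are standard tools for randomized bidding (Chrobak et al. 2008). Recent work treats tail constraints (Basiak et al. 2026) and average performance (Guo, Wu and Yiu 2026). Lemma 2 uses many power-law thresholds and rounds each down to the last failed probe, which turns the deterministic factor 4 into a sustained rate. Theorem 3 keeps the contract-scheduling constant, up to an additive term, when the set of problems keeps changing.

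## 8 Discussion and Conclusion

Not knowing the sample sizes costs a deterministic scheduler a factor of exactly 8 for exact selection, in the worst case over $n$. A positive tolerance can help the oracle much more than the scheduler, and the rank of the winner measures this advantage.

These are worst-case results, and we have not evaluated the schedulers experimentally. The optimal randomized ratio remains open. So do the exact values of $R_0(n,1)$ for $n\ge3$ and the additive constant for $k\ge3$.

## Appendix A: Hard Instances from Learners

In ABC, the upper bound is the training accuracy plus Hoeffding terms, and the lower bound is the test accuracy minus a Hoeffding term. Its learners satisfy two conditions. *Fitness* says that a hypothesis trained on $S$ is at least as accurate on $S$ as one trained on any other set. *Exploitativeness* says that full training gives test accuracy at least that of training on a sample.

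**Proposition 1.** Let $\epsilon=0$ and $R<8$. For large $n$, there is a dataset with a fixed split and sampling order on which no deterministic scheduler has ratio $R$. This holds even for learners satisfying both conditions whose ABC intervals are valid and shrinking.

*Proof.* Choose $\eta>0$ with $(1+\eta)R<8$, and a rational $\beta$ with $\frac{3}{4(1+\eta)}<\beta<\frac34$.

Give the records distinct features, and identify a binary classifier with the set of records it labels correctly. Divide the training data into equal blocks. A probe of integer size $t$ trains on the first $t$ blocks and evaluates on the whole test set. Fix a set $V$ containing three quarters of each block, and a set $W$ containing a $\beta$ fraction of the test set.

*Contender with threshold $g$.* On a sample $S$ with at most $g$ blocks' worth of records, it outputs $S\cup W$. On a larger sample it outputs the whole dataset. Its training accuracy is 1, and its test accuracy jumps from $\beta$ to 1.

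*Crowd member with threshold $g$.* It outputs a largest subset of $S\cap V$ with at most $3g/4$ blocks' worth of records. Its training accuracy at size $t$ is $\frac34\min(1,g/t)$, and its test accuracy is 0.

Each learner maximizes training accuracy over a fixed class, so fitness holds. The stated accuracies give exploitativeness and valid, shrinking intervals.

Take the blocks and the test set large enough that the Hoeffding terms are small compared with the gaps between these constants. Then the following hold.

- Probes up to a threshold reveal nothing else about it.
- No certificate exists until the contender or the whole crowd has been probed above its thresholds.
- Probing the contender above its threshold gives a certificate.
- Probing every crowd member at size $\lceil(1+\eta)g_i\rceil$ gives a certificate.

Thus (1) holds with $(1+\eta)R$ in place of $R$, and the proof of Theorem 2 gives a contradiction. That proof needs the game only until the time in Lemma 2(b). By (1), all sizes until then are bounded in terms of $n$, so a finite dataset suffices. ∎

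## Appendix B: Unknown Rank

With $q_j$ proportional to $1/(j\log^2(j+1))$, Balance has ratio $O(k\log^2k)$ for all $k\ge2$ at once. The next result rules out a simultaneous guarantee of $O(k\log k)$ with a constant independent of $n$.

**Proposition 2.** Let $\epsilon>0$. If one deterministic scheduler guarantees $\mathcal T\le R_k\,\mathrm{OPT}_k$ for every $k\le n$, then $\sum_k1/R_k\le1/e$.

*Proof.* Take $d$ as in Section 4 and $0<\kappa<\min(d,\epsilon)/n$. Configuration $j$ has the constant upper bound $d+\epsilon-j\kappa$. Its lower bound jumps from 0 to $d$ above its threshold, which gives a certificate of rank $j$.

Let every probe fail. As in (1), each probe satisfies $\mathcal T_{\rm after}\le R_j(t_j+n)$ for all $j$. As $\mathcal T\to\infty$, we therefore have $\ln t_j\ge(1-o(1))\ln\mathcal T$. A probe that raises $t_j$ to $z$ satisfies
$$\frac1{R_j}\ln\frac z{t_j}\le\frac{z}{eR_jt_j}\le\frac{1+o(1)}e\cdot\frac z{\mathcal T_{\rm after}}\le\frac{1+o(1)}e\ln\frac{\mathcal T_{\rm after}}{\mathcal T_{\rm before}}.$$
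Summing over the probes and dividing by $\ln\mathcal T$ proves the claim. ∎
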